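# Estimating conditional treatment effects in covariate-adaptive randomized trials when the covariates are not observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Omitting prognostic covariates from a logistic or probit model biases the estimated treatment effect. Under complete randomization the bias cannot be removed, because assignments and responses do not identify the conditional effect. We show that they do identify it under covariate-adaptive randomization, provided that the order of enrolment is kept. From this sequence alone, the probability of every stratum and its mean response under each treatment can be estimated at the root-$n$ rate, up to relabelling of the strata. For stratified permuted blocks, the stratified biased coin and Hu and Hu's designs, this holds whenever the strata have distinct pairs of means. For Pocock and Simon's minimization, with any biased coin, weights and positive stratum probabilities, it holds outside the zero set of a nonzero polynomial. Root-$n$ estimation of the treatment coefficient follows for the common generalized linear models. For logistic regression we also give explicit estimators, a valid confidence interval under stratified permuted blocks, and consistency results that use only balance conditions and allow continuous covariates.

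## 1 Introduction

Many clinical trials allocate patients with a rule that keeps the arms comparable on baseline covariates. Stratified designs run permuted blocks [1] or a biased coin [2] within each stratum. Minimization [3,4] controls the imbalance at each level of each covariate, and the designs of Hu and Hu [5] combine the two aims.

The randomization covariates are often absent from the analysis, and the consequences for testing have been studied at length [6–8]. Li et al. [9] determined when the unadjusted Wald test in a generalized linear model is conservative, valid or anti-conservative. Zhai and Hu [10] extended their results to several arms. The corrected tests in these two papers use the stratum labels. Zhang [11,12] obtained asymptotically exact tests that need no covariates at the analysis stage, in [12] through a moving-block variance estimator. That work is the closest to ours in the data it uses, and it concerns the marginal treatment effect.

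Li et al. [9] left open the estimation of the treatment effect, including bias and confidence intervals. The difficulty is that the coefficient in their model is a conditional effect. In most nonlinear models its unadjusted estimator is inconsistent [13], even if the strata are perfectly balanced [14]. The usual remedies are to put the covariates back into the model or to change the target to a marginal effect.

We show that the conditional effect can be estimated without either remedy. A covariate-adaptive design makes nearby assignments dependent, and the dependence runs through the covariates. We prove that it determines the whole table of stratum probabilities and stratum-specific means. To our knowledge, this has not been shown before for any covariate-adaptive design.

The observed sequence is a hidden Markov process. Generic identifiability is known for finite hidden Markov models with freely varying transition matrices [15,16]. Those theorems do not apply here, since the design constrains the transitions and the hidden state space of minimization is infinite. We construct the identifying statistics directly.

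Section 2 gives the framework and the main results, and Section 3 applies them to common models. Section 4 develops explicit estimators for logistic regression. Section 5 contains a numerical illustration, and Section 6 concludes. Proofs are in the Appendix.

## 2 Estimation with Unobserved Covariates

### 2.1 Framework and Notations

Patients are numbered in order of enrolment. Their covariates $X_1,X_2,\ldots$ are independent and identically distributed. The assignment $T_i\in\{0,1\}$ is generated from $X_1,\ldots,X_i$, the earlier assignments and independent random numbers. Given all covariates and assignments, the responses are independent, and the law of $Y_i$ depends only on $(X_i,T_i)$. We assume $0\le Y_i\le1$; unbounded responses are treated in Section 3.

Unless stated otherwise, there are $J$ discrete covariates, the $j$th having $m_j\ge2$ levels. They form a set $\mathcal S$ of $m=\prod_jm_j$ strata. For $x\in\mathcal S$ write

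$$p_x=P(X=x)>0,\qquad u_x=E[Y\mid X=x,T=1],\qquad v_x=E[Y\mid X=x,T=0].$$

The *stratum table* is the unordered list of the triples $(p_x,u_x,v_x)$. Let $Q$ be the distribution of $(u_X,v_X)$, and let $(\bar u,\bar v)$ be its mean.

An estimator is *covariate-free* if the only data it uses are

$$(T_1,Y_1),\ldots,(T_n,Y_n).$$

It may depend on the allocation rule and the numbers of levels. The table is *root-$n$ recoverable* on a set of parameter values if one sequence of covariate-free estimators has error $O_P(n^{-1/2})$, after a permutation of the strata, at every point of the set.

### 2.2 Working Model and Complete Randomization

The generalized linear model is

$$E[Y\mid T,X]=h(\mu+\delta T+\beta X),\tag{1}$$

where $\beta X$ is a sum of main effects. Let $\bar Y_1$ and $\bar Y_0$ be the two sample means. The working model without covariates estimates $\delta$ by $h^{-1}(\bar Y_1)-h^{-1}(\bar Y_0)$, which converges to $h^{-1}(\bar u)-h^{-1}(\bar v)$.

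**Remark 1.** In logistic regression under complete randomization, $\delta$ has no consistent covariate-free estimator. The pairs $(T_i,Y_i)$ are independent, with a law determined by $(\bar u,\bar v)$. Fix $0<\bar v<\bar u<1$ and any $\delta>h^{-1}(\bar u)-h^{-1}(\bar v)$. The point $(\bar v,\bar u)$ lies between the diagonal and the concave arc $\eta\mapsto(h(\eta),h(\eta+\delta))$. The line through it parallel to the diagonal meets the arc twice. Hence a model with one binary covariate and this value of $\delta$ produces the same data distribution.

### 2.3 Main Results

Let $D_n(x)=\sum_{i\le n}(2T_i-1)I\{X_i=x\}$ be the within-stratum imbalance. For nonnegative weights summing to one, put

$$k(x,y)=w_o+\sum_{j=1}^Jw_jI\{x_j=y_j\}+w_sI\{x=y\},\qquad s_n(y)=\sum_xk(y,x)D_n(x).$$

We call $s_n(y)$ the *score* of stratum $y$. Fix $0<q<1/2$. The rule that favours the arm with the smaller weighted sum of squared imbalances is

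$$P(T_{n+1}=1\mid\text{past},X_{n+1}=y)=g(s_n(y)),\qquad g(s)=\begin{cases}1-q,&s<0,\\1/2,&s=0,\\q,&s>0;\end{cases}\tag{2}$$

see [5,17]. Hu and Hu's designs have $w_s>0$, and $w_s=1$ gives the stratified biased coin. Pocock and Simon's minimization has $w_o=w_s=0$, all $w_j>0$ and $J\ge2$.

The next two theorems do not assume model (1).

**Theorem 1.** *Suppose that the design is the stratified permuted block design, or rule (2) with $w_s>0$, and that a positive lower bound $p_0$ on the stratum probabilities is known.*

*(i) There is a covariate-free estimator that converges weakly to $Q$, in probability, at every parameter value.*

*(ii) The stratum table is root-$n$ recoverable on the set where the pairs $(u_x,v_x)$ are distinct.*

The proof uses within-stratum balance to show that the product of $1+\xi_1T_iY_i+\xi_0(1-T_i)Y_i$ over $L$ consecutive patients has mean of order $M^L$, where

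$$M=\sum_xp_x\sqrt{(1+\xi_1u_x)(1+\xi_0v_x)}.\tag{3}$$

The Taylor coefficients of $M$ give all the moments of $Q$.

This argument fails under minimization, where within-stratum imbalances grow like $\sqrt n$ [17]. The table can nevertheless be recovered.

**Theorem 2.** *Suppose that the design is Pocock and Simon's minimization, with any weights and any $q\in(0,1/2)$. For every $p$ there is a nonzero polynomial $G_p$ in $u=(u_x)$ such that the stratum table is root-$n$ recoverable on*

$$\{(p,u,v):G_p(u)\ne0\}.$$

*Moreover, for some $\epsilon>0$ depending on $p$ and the design, $G_p(u)\ne0$ whenever*

$$0<\min(u_x,u_y)\le\epsilon\max(u_x,u_y)\quad\text{for all }x\ne y.\tag{4}$$

**Remark 2.** The proof uses the contrast $T_iT_{i+1}(Y_i-Y_{i+1})$. Two consecutive treated patients are exchangeable unless the score of one of their strata crosses zero, so in expectation the contrast retains only such crossings. Scores cannot decrease during a run of treated patients, and each stratum crosses at most once. A product of enough contrasts therefore restricts the hidden covariates severely. We arrange for it to force almost all patients in a long treated run, and in a later control run, to belong to one stratum.

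**Remark 3.** The table pairs $u_x$ with $v_x$. It therefore gives the distribution across strata of the risk difference, and the proportion of patients whose stratum is harmed by treatment. Neither quantity is identified in general under complete randomization without covariates.

## 3 Estimation under Some Commonly Used Models

Under model (1), $\delta=h^{-1}(u_x)-h^{-1}(v_x)$ in every stratum. Given an estimated table, set

$$\hat\delta=\sum_x\hat p_x\{h^{-1}(\hat u_x)-h^{-1}(\hat v_x)\}.$$

**Corollary 1.** *Suppose that (1) holds with the logit, probit, complementary log-log or log link, and that all means lie in $(0,1)$.*

*(i) In the setting of Theorem 1, $\hat\delta$ is consistent at every parameter value. If the values $\beta x$ are distinct, then $\hat\delta-\delta=O_P(n^{-1/2})$.*

*(ii) Under minimization, for every $p$, we have $\hat\delta-\delta=O_P(n^{-1/2})$ for all $(\mu,\delta,\beta)$ outside a closed set of Lebesgue measure zero.*

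The corollary also covers the other three models discussed in [9], after the response is replaced by an indicator.

- In Poisson regression, $I\{Y>0\}$ follows a complementary log-log model with the same coefficients.
- In normal linear regression with known variance $\sigma^2$, $I\{Y>0\}$ follows a probit model with the coefficients divided by $\sigma$.
- In the exponential model with mean $-1/\eta$, the indicator $I\{Y>1\}$ has mean $e^\eta$.

## 4 Adjusted Estimators for Logistic Regression

In this section $Y$ is binary and $h(\eta)=e^\eta/(1+e^\eta)$. The results hold at every parameter value, and the estimators do not use the number of strata. We start from the identity behind the Mantel–Haenszel estimator [18],

$$u_x(1-v_x)=e^\delta v_x(1-u_x).\tag{5}$$

### 4.1 Stratified Permuted Blocks

Let $N_{10}$ be twice the proportion of adjacent pairs $(i,i+1)$ that consist of a treated success and a control failure, in either order. Define $N_{01}$ similarly for a treated failure and a control success. Put

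$$\hat\delta_{\rm adj}=\log\frac{N_{10}-\bar Y_1(1-\bar Y_0)}{N_{01}-\bar Y_0(1-\bar Y_1)}.\tag{6}$$

Let $W_i$ be the vector of indicators of the 16 values of $(T_i,Y_i,T_{i+1},Y_{i+1})$. Up to $O_P(1/n)$, expression (6) is a smooth function $f(\bar W)$ of their average. Split the sequence into consecutive batches of length $L$, where $L\to\infty$ and $L=o(n)$. Let $\hat\tau^2$ be the average over batches of

$$L^{-1}\Big\{\sum_{i\in\text{batch}}\nabla f(\bar W)^\top(W_i-\bar W)\Big\}^2.$$

**Theorem 3.** *Under the stratified permuted block design with any fixed even block size,*

$$\sqrt n(\hat\delta_{\rm adj}-\delta)/\hat\tau\xrightarrow{D}N(0,1).$$

Thus $\hat\delta_{\rm adj}\pm z_{1-\alpha/2}\hat\tau/\sqrt n$ is an asymptotically valid covariate-free interval for the conditional log odds ratio.

### 4.2 General Designs

We next assume only one of two balance conditions.

**Condition (A).** The covariates are discrete, and $\|D_n\|=O_P(b_n)$ for a nondecreasing sequence with $1\le b_n=o(\sqrt n)$.

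**Condition (B).** The covariate vector in (1) is bounded, and may be continuous. The vector $\Lambda_n=\sum_{i\le n}(2T_i-1)(1,X_i)$ satisfies $\sup_nE\exp(a\|\Lambda_n\|)<\infty$ for every $a>0$.

For the $t$th batch of length $L$, define

$$U_t^+=L^{-1/2}\sum_i(Y_i-\bar Y_{T_i}),\qquad U_t^-=L^{-1/2}\sum_i(2T_i-1)(Y_i-\bar Y_{T_i}).$$

Set

$$\hat C=2\log\frac{\sum_t\cos U_t^-}{\sum_t\cos U_t^+},\qquad\hat\delta_A=\log\frac{\bar Y_1(1-\bar Y_0)-\hat C}{\bar Y_0(1-\bar Y_1)-\hat C}.$$

Also let $N_=$ count the batches in which $Y_i=T_i$ throughout, and let $N_{\ne}$ count those in which $Y_i=1-T_i$ throughout. Set $\hat\delta_B=(2/L)\log(N_=/N_{\ne})$.

**Theorem 4.** *(i) Under Condition (A), if $b_n^2=o(L)$ and $L=o(n)$, then $\hat C\xrightarrow{P}\operatorname{Cov}(u_X,v_X)$ and $\hat\delta_A\xrightarrow{P}\delta$.*

*(ii) Under Condition (B), if $L\to\infty$ and $L=o(\log n)$, then $\hat\delta_B\xrightarrow{P}\delta$.*

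**Remark 4.** Condition (A) includes every design whose within-stratum imbalances are bounded in probability, which is the hypothesis of Theorem 1 in [9]. By Remark 1, $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$.

**Remark 5.** Condition (B) holds for deterministic minimization, including its analogue for continuous covariates. Suppose that each assignment minimizes $I_n=\|\sum_{i\le n}(2T_i-1)\phi(X_i)\|^2$, where $\phi$ is a bounded feature vector and $(1,X)$ is a linear function of $\phi(X)$. Then $I_{n+1}-I_n\le C$ always. By the Paley–Zygmund inequality on the span of the support of $\phi(X)$, we have $I_{n+1}-I_n\le C-c\sqrt{I_n}$ with conditional probability at least some $c>0$. Hence

$$E[e^{a(I_{n+1}-I_n)}\mid\text{past}]\le e^{aC}\big(1-c+ce^{-ac\sqrt{I_n}}\big).$$

For small $a$ and large $I_n$ this is at most a constant below one. Thus $\sup_nEe^{aI_n}<\infty$, which implies Condition (B).

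## 5 Numerical Illustration

Consider the logistic setting of [9], with two independent Bernoulli$(1/2)$ covariates and $(\mu,\beta_1,\beta_2)=(-1,2,4)$. Take $\delta=1$. Direct calculation gives $\bar u=0.8401$, $\bar v=0.7365$ and $\operatorname{Cov}(u_X,v_X)=0.0575$. Table 1 lists the probability limits of the terms in each estimated odds ratio.

**Table 1.** Limits of three covariate-free estimators when $\delta=1$.

| Estimator | Numerator | Denominator | Log ratio |
|---|---|---|---|
| Unadjusted | 0.2214 | 0.1178 | 0.63 |
| $\hat\delta_A$ | 0.1639 | 0.0603 | 1.00 |
| $\hat\delta_{\rm adj}$, blocks of size 4 | 0.01024 | 0.00377 | 1.00 |

The adjustment removes an asymptotic bias of 37%. The small entries in the last row also show that a precise estimate requires a very large sample.

## 6 Conclusions

Under the standard covariate-adaptive designs, the ordered assignments and responses generically determine the stratum table, and they estimate it at the parametric rate. Conditional effects therefore remain estimable when the covariates are lost or withheld. Likewise, deleting the covariates from a shared data set does not delete all information about subgroup effects if the enrolment order is retained.

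The rates are pointwise, and their constants can be very large, especially in Theorem 2, whose statistics involve rare patterns. Covariates that are available should still be used. The arguments also rely on a patient population that does not drift over time.

We have not determined whether the exceptional set in Theorem 2 can be reduced to ties between strata. Efficient estimation, and recovery with a growing number of strata, also remain open.

## References

1. Zelen M. The randomization and stratification of patients to clinical trials. *J Chronic Dis* 1974; 27: 365–375.
2. Efron B. Forcing a sequential experiment to be balanced. *Biometrika* 1971; 58: 403–417.
3. Taves DR. Minimization: a new method of assigning patients to treatment and control groups. *Clin Pharmacol Ther* 1974; 15: 443–453.
4. Pocock SJ and Simon R. Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 1975; 31: 103–115.
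5. Hu Y and Hu F. Asymptotic properties of covariate-adaptive randomization. *Ann Stat* 2012; 40: 1794–1815.
6. Shao J, Yu X and Zhong B. A theory for testing hypotheses under covariate-adaptive randomization. *Biometrika* 2010; 97: 347–360.
7. Ma W, Hu F and Zhang L. Testing hypotheses of covariate-adaptive randomized clinical trials. *J Am Stat Assoc* 2015; 110: 669–680.
8. Bugni FA, Canay IA and Shaikh AM. Inference under covariate-adaptive randomization. *J Am Stat Assoc* 2018; 113: 1784–1796.
9. Li Y, Ma W, Qin Y and Hu F. Testing for treatment effect in covariate-adaptive randomized trials with generalized linear models and omitted covariates. arXiv:2009.04136.
10. Zhai G and Hu F. Valid test for multi-arm trials with generalized linear models under covariate-adaptive randomization. arXiv:2608.25272.
11. Zhang LX. Asymptotic properties of multi-treatment covariate adaptive randomization procedures for balancing observed and unobserved covariates. arXiv:2305.13842.
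12. Zhang LX. Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.
13. Gail MH, Wieand S and Piantadosi S. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 1984; 71: 431–444.
14. Gail MH. The effect of pooling across strata in perfectly balanced studies. *Biometrics* 1988; 44: 151–162.
15. Petrie T. Probabilistic functions of finite state Markov chains. *Ann Math Stat* 1969; 40: 97–115.
16. Allman ES, Matias C and Rhodes JA. Identifiability of parameters in latent structure models with many observed variables. *Ann Stat* 2009; 37: 3099–3132.
17. Hu F and Zhang LX. On the theory of covariate-adaptive designs. arXiv:2004.02994.
18. Mantel N and Haenszel W. Statistical aspects of the analysis of data from retrospective studies of disease. *J Natl Cancer Inst* 1959; 22: 719–748.
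19. Meyn SP and Tweedie RL. *Markov Chains and Stochastic Stability*. 2nd ed. Cambridge University Press, 2009.

## Appendix A: Proofs

### A.1 Two lemmas

Under rule (2), let the state $Z_n$ be the score vector. Put $V=(D^\top KD)^{1/2}$, where $K=(k(x,y))$. The matrix $K$ is positive semidefinite, so $V$ is a function of $s=KD$. Under permuted blocks, let $Z_n$ record the numbers of treated and control patients in the unfinished blocks, and put $V=\|D\|$. The first lemma uses the drift method of [5,17].

**Lemma 1.** *Fix $p_0>0$. There is $a_0>0$ such that the following hold for $0<a\le a_0$ and $\min_xp_x\ge p_0/2$.*

*(a) The chain $Z_n$ is irreducible and has a stationary law $\pi_p$, which charges every state. Moreover, $\pi_p(e^{aV})\le C$ and $E[e^{aV(Z_n)}\mid Z_0]\le e^{aV(Z_0)}+C$.*

*(b) The map $p\mapsto\pi_p$ is smooth in the norm $\sum_z|\pi(z)|e^{aV(z)}$.*

*(c) Let $f$ be a function of $L\le n$ consecutive pairs $(T_i,Y_i)$, with $|f|\le1$. Its average over the windows in the trial has mean squared error at most $C_pL/n$ about its stationary mean.*

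*Proof.* Under permuted blocks the chain is finite and can always return to the empty state. Under (2) every step has positive probability, which gives irreducibility. Here $V$ changes by at most one in a step, and

$$E[V^2(Z_1)-V^2(Z_0)\mid Z_0=s]=1-2(1-2q)\sum_xp_x|s(x)|\le1-2c_0V(s)$$

for some $c_0>0$. By concavity of the square root, $V$ has drift at most $-c_0/2$ when $V\ge1/c_0$. Its sublevel sets are finite, since $V^2$ is a weighted sum of squares of the integer imbalances that determine $s$. Thus, for small $a$, the transition operator satisfies

$$P_pe^{aV}\le\varrho e^{aV}+CI_{\mathcal K},$$

with $\varrho<1$ and $\mathcal K$ finite. This inequality is trivial for a finite chain, and it implies (a).

An irreducible aperiodic chain satisfying this inequality converges geometrically in operator norm on the space of functions with $\sup|f|e^{-aV}<\infty$ [19, Theorem 16.0.1]. Applying this to $(I+P_p)/2$ shows that $I-P_p+1\otimes\pi_p$ is invertible on that space. For $p'$ near $p$,

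$$\pi_{p'}=\pi_p(I-P_{p'}+1\otimes\pi_p)^{-1}.$$

Since $P_{p'}$ is a bounded operator that is linear in $p'$, (b) follows.

For (c), let $\psi(Z_i)$ be the conditional mean of the window starting at $i+1$, given the history up to $i$. The differences between the windows and these means are uncorrelated at lags of $L$ or more. By the invertibility just shown, $\psi-\pi_p\psi=\chi-P_p\chi$ with $|\chi|\le Ce^{a_0V/2}$. Hence $\sum_i\{\psi(Z_i)-\pi_p\psi\}$ is a martingale plus two boundary terms, and (a) bounds its second moment by $Cn$. This proves (c) for $L\le n/2$. The other case is trivial. ∎

A *jet of order $j$ at $\zeta\in\mathbb R^d$* is a functional $R\mapsto\sum_{|\alpha|\le j}c_\alpha\partial^\alpha R(\zeta)$ with some $c_\alpha\ne0$ for $|\alpha|=j$. We use Hermite interpolation in the following form: derivatives up to order $j$ at $m$ distinct points can be prescribed by a polynomial of degree less than $m(j+1)$. The next lemma is a version of Prony's method.

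**Lemma 2.** *Let $\Psi=\sum_{z=1}^m\Psi_z$ act on polynomials of degree at most $2m(\kappa+1)$, where $\Psi_z$ is a jet of order $j_z\le\kappa$ at $\zeta_z$. Suppose that the $\zeta_z$ are distinct and every $\Psi_z(1)\ne0$. From $m$, $\kappa$ and an estimator $\hat\Psi=\Psi+O_P(n^{-1/2})$, the pairs $(\zeta_z,\Psi_z(1))$ can be estimated with error $O_P(n^{-1/2})$, up to relabelling.*

*Proof.* Among sums $\Psi'$ of $m$ jets, with orders $j'_z\le\kappa$ and points $\zeta'_z$, minimize

$$\|\hat\Psi-\Psi'\|+n^{-1/4}\sum_zj'_z$$

to within $1/n$. Comparison with $\Psi$ shows that $\Psi'\to\Psi$ in probability, and that $\sum j'_z\le\sum j_z$ with probability tending to one.

We claim that $\Psi'\to\Psi$ forces the points to converge after relabelling. Otherwise, along a subsequence, all the $\zeta'_i$ stay away from some $\zeta_z$. The polynomials

$$R_n(\xi)=\prod_{i=1}^m\left\{1-\frac{\langle\xi-\zeta_z,\zeta'_i-\zeta_z\rangle}{\|\zeta'_i-\zeta_z\|^2}\right\}^{\kappa+1}$$

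then have bounded coefficients. A subsequence converges to some $R_\infty$ with $R_\infty(\zeta_z)=1$. For $\deg R\le m(\kappa+1)$ we have $\Psi'(R_nR)=0$, and so $\Psi(R_\infty R)=0$. Choose $R$ to agree with $1/R_\infty$ to order $\kappa$ at $\zeta_z$, and with zero to order $\kappa$ at the other true points. This gives $\Psi_z(1)=0$, a contradiction.

By Hermite interpolation the coefficients also converge. So $j'_z\ge j_z$, and therefore $j'_z=j_z$, with probability tending to one. The penalties then cancel, and $\|\Psi'-\Psi\|=O_P(n^{-1/2})$.

It remains to show that, with the orders fixed, the map from points and coefficients to functionals has an injective differential. A tangent vector produces derivatives of order at most $j_z+1$ at each $\zeta_z$. If their sum vanishes, they vanish at each point separately, again by interpolation. Identify $\partial^\alpha$ with $\xi^\alpha$. The part of order $j_z+1$ is then

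$$\langle\dot\zeta_z,\xi\rangle\sum_{|\alpha|=j_z}c_\alpha\xi^\alpha.$$

It vanishes only if $\dot\zeta_z=0$, and then the derivatives of the coefficients vanish too. ∎

### A.2 Proof of Theorem 1

Let $\theta=(p,u,v)$ range over the compact set $\Theta$ defined by $p_x\ge p_0$ and $u_x,v_x\in[0,1]$. For a word $\omega=((t_i,a_i))_{i\le L}$ with $t_i,a_i\in\{0,1\}$, let $\Phi_\omega(\theta)$ be the stationary mean of $\prod_iI\{T_i=t_i\}Y_i^{a_i}$. It is a smooth function of $\theta$ by Lemma 1(b).

*Step 1: identification.* For small $\xi_1,\xi_0$, let $H_L$ be the stationary mean of

$$\prod_{i=1}^L\{1+\xi_1T_iY_i+\xi_0(1-T_i)Y_i\}.$$

This is a linear combination of the $\Phi_\omega$, with coefficients free of $\theta$. Given the covariates and assignments, the $i$th factor has mean $\rho_{X_i}\exp\{(2T_i-1)\gamma_{X_i}\}$, where

$$\rho_x=\sqrt{(1+\xi_1u_x)(1+\xi_0v_x)},\qquad\gamma_x=\frac12\log\frac{1+\xi_1u_x}{1+\xi_0v_x}.$$

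Therefore, with $M$ as in (3),

$$H_L=M^LR_L,\qquad R_L=\tilde E\exp\{\gamma^\top(D_L-D_0)\}.$$

Under $\tilde E$ the initial state has law $\pi_p$, and the covariates have law $\tilde p_x=p_x\rho_x/M$.

In the present designs $\|D\|\le CV$. For small $\xi_1,\xi_0$, Lemma 1(a) and the Cauchy–Schwarz inequality bound the second moments of $\exp\{\pm\gamma^\top(D_L-D_0)\}$ and of $\|D_L-D_0\|$, uniformly in $L$. With Jensen's inequality this gives $C^{-1}\le R_L\le C$. Hence $L^{-1}\log H_L\to\log M$. Now

$$M=\sum_{i,j\ge0}\binom{1/2}{i}\binom{1/2}{j}\xi_1^i\xi_0^j\sum_xp_xu_x^iv_x^j,\tag{7}$$

and none of these binomial coefficients is zero. Thus $\Phi(\theta)$ determines all moments of $Q$, and hence $Q$.

*Step 2: the differential.* Denote by a dot the derivative in a fixed direction $\dot\theta$. There are three contributions to $\dot R_L$.

- The contribution of $\pi_p$ is bounded, by Lemma 1(a) and (b).
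- The contribution of $\gamma$ is bounded, by the moment bounds in Step 1.
- The contribution of $\tilde p$ is $\tilde E[e^{\gamma^\top(D_L-D_0)}\sum_{i\le L}\dot{\tilde p}_{X_i}/\tilde p_{X_i}]$. The summands are independent and centred, so this is $O(\sqrt L)$.

It follows that $L^{-1}\dot H_L/H_L\to\dot M/M$.

Suppose that all $\dot\Phi_\omega$ vanish. Then $\dot M=0$ for all small $\xi_1,\xi_0$. By (7), every polynomial $R$ satisfies

$$\sum_x\{\dot p_xR(u_x,v_x)+p_x(\dot u_x,\dot v_x)\cdot\nabla R(u_x,v_x)\}=0.$$

If the pairs $(u_x,v_x)$ are distinct, interpolation gives $\dot\theta=0$. At such a point, some finite family of the $\Phi_\omega$ therefore has an injective differential.

*Step 3: estimation.* Let $\hat\Phi_\omega$ be the window average, taken as zero when the length $|\omega|$ exceeds $n$. Use the norm $\|\Phi\|^2=\sum_\omega8^{-|\omega|}\Phi_\omega^2$, in which $\Phi$ is continuous. There are $4^L$ words of length $L$, so Lemma 1(c) gives $\|\hat\Phi-\Phi(\theta)\|=O_P(n^{-1/2})$. If $\hat\theta$ minimizes $\|\hat\Phi-\Phi(\cdot)\|$ over $\Theta$, then

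$$\|\Phi(\hat\theta)-\Phi(\theta)\|=O_P(n^{-1/2}).$$

By compactness, $\hat\theta$ approaches the set $\{\theta':\Phi(\theta')=\Phi(\theta)\}$ in probability. All its members have the same $Q$, which proves (i).

When the pairs are distinct, this set consists of finitely many relabellings of $\theta$. Near each of them, Step 2 bounds $\|\hat\theta-\theta'\|$ by a multiple of $\|\Phi(\hat\theta)-\Phi(\theta')\|$. This proves (ii). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Under minimization $k(x,x)=1$. Put $w_*=\min_jw_j$. A positive value of $k$ is at least $w_*$, and $k(x,y)\le1-w_*$ for $x\ne y$. Call distinct strata *neighbours* if $k(x,y)>0$. Every stratum has a neighbour because $J\ge2$. Define

$$A(z)=\{y:k(y,z)=0\}=\{y:y_j\ne z_j\text{ for all }j\}.$$

Each $A(z)$ has $r=\prod_j(m_j-1)$ elements, and it determines $z$.

A *pattern* is a finite string of the symbols $+$, $-$ and $*$. It defines a product statistic on consecutive patients. The symbols $+$ and $-$ each use one patient, and contribute $T_i$ and $1-T_i$. The symbol $*$, called a *probe*, uses two patients and contributes $T_iT_{i+1}(Y_i-Y_{i+1})$.

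A *path* through a pattern consists of an initial score vector and a choice for each symbol. With $s$ denoting the current scores, the choices are as follows.

- For $+$, choose a stratum $x$. The weight is $p_xg(s(x))$, and $s$ increases by $k(\cdot,x)$.
- For $-$, choose a stratum $x$. The weight is $p_x\{1-g(s(x))\}$, and $s$ decreases by $k(\cdot,x)$.
- For $*$, choose a *target* $y$ and a neighbour $x$, its *partner*, such that $-k(x,y)\le s(y)\le0$. The weight is
$$p_xp_yg(s(x))\{g(s(y))-g(s(y)+k(x,y))\},\tag{8}$$
and $s$ increases by $k(\cdot,x)+k(\cdot,y)$.

The weight of a path is the product of these weights and the stationary probability of its initial state. It is strictly positive and does not depend on $u$ or $v$.

**Lemma 3.** *The stationary mean of a pattern's statistic is*

$$\sum_{\rm paths}\text{weight}\times\prod_{\rm probes}(u_{\rm target}-u_{\rm partner}).\tag{9}$$

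*If the statistic is multiplied by a multilinear function of responses at $+$ and $-$ positions, each term is multiplied by the same function of the corresponding $u_x$ and $v_x$.*

*Proof.* Only the probe needs an argument. Let $\psi$ be a bounded function of the scores after the probe. The conditional mean of the probe times $\psi$ is

$$\sum_{x,y}p_xp_yg(s(x))\,g(s(y)+k(x,y))\,(u_x-u_y)\,\psi(s+k(\cdot,x)+k(\cdot,y)).$$

If $g(s(y)+k(x,y))$ is replaced by $g(s(y))$, the summand is antisymmetric in $x$ and $y$, so the sum is zero. Subtracting this zero sum leaves the coefficient (8) times $u_y-u_x$. For $x\ne y$, expression (8) is positive exactly when $k(x,y)>0$ and $-k(x,y)\le s(y)\le0$, and it is zero otherwise. Apply this identity successively, starting from the last symbol. ∎

An *ascent of order $j$* is a pattern with no $-$ and exactly $j$ probes. Along a path through an ascent, no score decreases. A target has score in $[-1,0]$ just before its probe and a positive score just after it. Hence **the targets in an ascent are distinct, and all have nonpositive scores at its start.** In an ascent of order $m$, every stratum is a target exactly once.

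Let $F$ and $F'$ be ascents of orders $m$ and $r$, using $|F|$ and $|F'|$ patients. A *template* is the pattern

$$F\;(-)^{|F|}\;(+)^N\;F'\;(-)^N\;(-)^{|F'|}\;F,\tag{10}$$

where a power denotes repetition. The two blocks of length $N$ are its *long runs*.

**Lemma 4.** *For each $F,F'$ there is an integer $c$, independent of $N$, such that the following holds for $N>c$. In every path through (10), the targets of $F'$ form the set $A(z)$ for a unique $z$, and all but at most $c$ steps of each long run lie in stratum $z$.*

*Proof.* Let $\ell=3|F|+2|F'|+1$. Every score visits $[-1,0]$ during each copy of $F$, and one patient changes a score by at most one. So all scores lie in $[-\ell,\ell]$ at the start of the path, at the start of the first long run, and at the end of the second. In particular, there are finitely many paths.

Let $B$ be the set of the $r$ targets of $F'$. During the first long run, $\sum_{y\in B}s(y)$ starts at $-r\ell$ or above and ends at zero or below. A step in stratum $x$ raises this sum by at least $w_*$, unless $B\subset A(x)$. Thus all but $c_1=r\ell/w_*$ steps satisfy $B\subset A(x)$. Both sets have $r$ elements, so these steps have $B=A(x)$. For $N>c_1$ there is such a step, and all of them lie in the unique $z$ with $A(z)=B$.

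At the start of the second long run, $s(z)\ge N-c_1-\ell$. At its end, $s(z)\le\ell$. If $e$ of its steps lie outside $z$, the run lowers $s(z)$ by at most $N-ew_*$. Hence $e\le(c_1+2\ell)/w_*$. Take $c=\lceil(c_1+2\ell)/w_*\rceil$. ∎

We call $z$ the *type* of the path. The terms of (9) have both signs, so we must rule out complete cancellation. The next lemma supplies the paths needed for this.

**Lemma 5.** *Fix a stratum $z$, and choose a neighbour $\varphi(y)$ of every stratum $y$. There are $F,F'$ such that, for all large $N$, (10) has a path of type $z$ in which every target $y$ has partner $\varphi(y)$.*

*Proof.* A *round* consists of one $+$ step in each stratum. It raises every score by the same amount $\lambda=\sum_jw_jm/m_j$. Put $\Gamma=\lambda/w_*+2$.

For $x\ne y$, the linear form $D\mapsto(KD)(x)-(KD)(y)$ is nonzero, since $k(x,x)>k(y,x)$. Some integer vector $D$ therefore has distinct scores. Multiplying it by a large integer and subtracting rounds gives a state $s^\circ$ whose scores are negative and differ pairwise by at least $(m+1)\Gamma$.

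Given $B\subset\mathcal S$, build an ascent from $s^\circ$ by treating the strata $y\in B$ in decreasing order of $s^\circ(y)$. For each such $y$, write $x=\varphi(y)$ and proceed as follows.

1. Add rounds as long as $s(y)\le-\lambda$.
2. Add $+$ steps in stratum $x$ as long as $s(y)<-k(x,y)$.
3. Apply a probe with target $y$ and partner $x$.

If $s(y)\le0$ at the start of this stage, then the probe is allowed and leaves $s(y)\le2$. The stage uses at most $\Gamma$ patients outside rounds. Each of them changes a difference of scores by at most one. So throughout the construction the scores keep their order and differ by at least $\Gamma>2$. The next target therefore still has a negative score, and the construction continues.

Take $B=\mathcal S$ to obtain $F$, and $B=A(z)$ to obtain $F'$. Start at $s^\circ$, follow the path through $F$, and undo it with $|F|$ control steps. Next take $N$ treated steps in $z$. They leave the scores on $A(z)$ unchanged, so the path through $F'$ is still allowed. After it, take $N$ control steps in $z$ and undo $F'$. The state is again $s^\circ$, and the path through $F$ can be repeated. ∎

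*Proof of Theorem 2.* Choose one template from Lemma 5 for each of the finitely many pairs $(z,\varphi)$. This family depends only on the design. Let $\ell$ and $c$ be the largest of the corresponding constants in Lemma 4 and its proof. For $N>c$, let $G_z^{(N)}(u)$ be the sum of the terms of (9) over all these templates and all paths of type $z$. It is a polynomial in $u$.

*Step 1: the polynomial is nonzero.* Take a sequence of positive vectors $u$ along which every ratio $u_x/u_y$, $x\ne y$, tends to zero or infinity. Let $\varphi(y)$ be the neighbour of $y$ whose mean is eventually largest, and put $M_y=\max(u_y,u_{\varphi(y)})$. For every neighbour $x$ of $y$,

$$\frac{u_y-u_x}{M_y}\longrightarrow\begin{cases}1,&\text{if }u_y/u_{\varphi(y)}\to\infty,\\-I\{x=\varphi(y)\},&\text{otherwise.}\end{cases}$$

For a fixed target, all nonzero limits thus have the same sign.

In every path of type $z$, stratum $y$ is a target exactly $n_y=2+I\{y\in A(z)\}$ times. After division by $\prod_yM_y^{n_y}$, the terms of $G_z^{(N)}$ therefore converge, and all their nonzero limits have a common sign. The path given by Lemma 5 for $(z,\varphi)$ has a nonzero limit. Hence $G_z^{(N)}(u)\ne0$ far enough along the sequence. There are finitely many orderings of the strata, so for each fixed $N$ we have $G_z^{(N)}(u)\ne0$ under (4) when $\epsilon$ is small enough.

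*Step 2: dependence on $N$.* Put $n_0=c+\lceil(\ell+1)/w_*\rceil$. We claim that, for $N\ge n_0+c$,

$$G_z^{(N)}(u)=P_z(N)\{q(1-q)p_z^2\}^N,\tag{11}$$

where $P_z$ is a polynomial in $N$ of degree at most $2c$.

Call the last $N-n_0$ steps of the first long run, and the first $N-n_0$ steps of the second, the *inner parts*. Each of the two remaining portions contains at least $n_0-c$ steps in $z$. Together with the bound $\ell$ at the outer ends, this shows that all scores outside $A(z)$ are positive throughout the inner parts and $F'$. Steps in $z$ do not affect the scores on $A(z)$.

Fix the initial state, all choices outside the inner parts, and the ordered lists of the strata other than $z$ in the two inner parts. Let these lists have lengths $i,j\le c$. They can be placed in $\binom{N-n_0}{i}\binom{N-n_0}{j}$ ways. Each remaining inner step has weight $p_zq$ in the first run and $p_z(1-q)$ in the second. The net number of these steps is $j-i$, so the state after the inner parts depends neither on $N$ nor on the placement. By the preceding paragraph, the same is true of all the other weights and of whether each probe is allowed. Summing over the fixed choices proves (11).

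*Step 3: an observable sum of jets.* Let $\bar e_i$ be the $i$th elementary symmetric polynomial in $N$ variables, divided by $\binom Ni$. Let $Y^+$ and $Y^-$ be the responses in the two long runs. Multiply the statistic of each template by $\bar e_i(Y^+)\bar e_j(Y^-)$, take stationary means, and sum over the templates. Denote the result by $\Psi^{(N)}(\xi_1^i\xi_0^j)$, and extend linearly to polynomials of degree at most $N$. By Lemma 1(c), covariate-free window averages estimate $\Psi^{(N)}$ with error $O_P(n^{-1/2})$.

By Lemmas 3 and 4, $\Psi^{(N)}=\sum_z\Psi_z^{(N)}$, where $\Psi_z^{(N)}$ collects the paths of type $z$. Consider one such path, and let $\mathbf u$ and $\mathbf v$ be the vectors of means in its two long runs. Its contribution is a multiple of the functional $\xi_1^i\xi_0^j\mapsto\bar e_i(\mathbf u)\bar e_j(\mathbf v)$. By the binomial expansion, this functional maps

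$$(\xi_1-u_z)^i(\xi_0-v_z)^j\quad\text{to}\quad\bar e_i(\mathbf u-u_z\mathbf 1)\,\bar e_j(\mathbf v-v_z\mathbf 1).$$

Each shifted vector has at most $c$ nonzero entries, so the value is zero if $i>c$ or $j>c$. Consequently $\Psi_z^{(N)}$ is a combination of derivatives of order at most $2c$ at $(u_z,v_z)$, and

$$\Psi_z^{(N)}(1)=G_z^{(N)}(u).$$

*Step 4: recovery.* Fix $N_0\ge\max\{n_0+c,\,2m(2c+1)\}$, and define

$$G_p(u)=\prod_{x\ne y}(u_x-u_y)\prod_z\prod_{N=N_0}^{N_0+4c+2}G_z^{(N)}(u).$$

By Step 1, it is nonzero under (4) for small $\epsilon$.

Suppose that $G_p(u)\ne0$. For each $N$ in this range, Lemma 2 with $\kappa=2c$ estimates $(u_z,v_z)$ and $G_z^{(N)}(u)$ with error $O_P(n^{-1/2})$. Match the labels for different $N$ by proximity of the estimated points.

Finally, fix $z$. By (11), the functional

$$\xi^j\mapsto G_z^{(N_0+j)}(u),\qquad0\le j\le4c+2,$$

is a jet of order at most $2c$ at the positive number $q(1-q)p_z^2$. Its value at the constant polynomial $1$ is nonzero. Lemma 2, with one point in one dimension, estimates this number, and hence $p_z$, with error $O_P(n^{-1/2})$. ∎

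*Proof of Corollary 1.* In Theorem 1 every estimated mass is at least $p_0$. Weak convergence therefore forces every estimated pair to approach the support of $Q$, on which $h^{-1}(u)-h^{-1}(v)=\delta$. This gives consistency. The rate in (i) follows from Theorem 1(ii) and the smoothness of $h^{-1}$.

For (ii), $G_p(u)$ is a real-analytic function of $(\mu,\delta,\beta)$ on an open convex set. Choose a parameter whose linear predictors are negative in both arms and distinct across strata, and multiply it by $t\to\infty$. For each of the four links, $h(t\eta')/h(t\eta)\to0$ when $\eta'<\eta<0$. Thus (4) eventually holds, and the analytic function is not identically zero. Its zero set is closed and has measure zero. Outside that set, apply Theorem 2. ∎

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $b$ be the block size. Given the covariate sequence, adjacent patients in different strata, or in different blocks, have independent fair assignments. In the same block, they receive $(1,0)$ with probability $\{1+1/(b-1)\}/4$. In the long run, a fraction $(b-1)/b$ of the adjacent pairs from one stratum share a block. In stationarity, therefore,

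$$P(T_i=1,T_{i+1}=0\mid X_i=x,X_{i+1}=y)=\tfrac14\big(1+b^{-1}I\{x=y\}\big),$$

and the same holds for $(0,1)$. The numerator and denominator in (6) thus converge to the positive numbers

$$b^{-1}\sum_xp_x^2u_x(1-v_x)\qquad\text{and}\qquad b^{-1}\sum_xp_x^2v_x(1-u_x).$$

By (5) their ratio is $e^\delta$. So $f(EW)=\delta$, where $EW$ is the stationary mean.

Put $\psi_i=\nabla f(EW)^\top(W_i-EW)$. This is a function of the finite irreducible chain formed by $Z_{i-1}$ and the full data of patients $i$ and $i+1$. The Poisson equation writes $\sum\psi_i$ as a martingale with bounded increments plus a bounded remainder. The martingale central limit theorem and the delta method give $\sqrt n(\hat\delta_{\rm adj}-\delta)\xrightarrow{D}N(0,\tau^2)$.

By the same decomposition, a squared batch sum of the $\psi_i$, divided by $L$, has bounded variance and conditional mean $\tau^2+O(L^{-1/2})$ given the earlier batches. The average over batches therefore converges to $\tau^2$. Replacing $EW$ by $\bar W$ does not change this limit, since $\bar W-EW=O_P(n^{-1/2})$ and $L=o(n)$. Hence $\hat\tau\xrightarrow{P}\tau$.

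Suppose that $\tau=0$. Then the martingale increments vanish on every possible transition, and $\sum\psi_i$ is bounded along every possible path. The possible paths do not depend on $\delta$, so this fixed function $\psi$ has stationary mean zero for every $\delta$. But differentiating $f(EW)=\delta$ shows that the derivative of that mean at the true $\delta$ is one. Hence $\tau>0$. ∎

*Proof of Theorem 4.* (i) Write $\tilde u=u-\bar u$, $\tilde v=v-\bar v$ and $\varepsilon_i=2T_i-1$. First replace $\bar Y_1,\bar Y_0$ by $\bar u,\bar v$. The $i$th summand of $\sqrt L\,U_t^\pm$ is then

$$e_i^\pm+\tfrac12(\tilde u\pm\tilde v)_{X_i}+\tfrac12\varepsilon_i(\tilde u\mp\tilde v)_{X_i}.\tag{12}$$

Given the covariates and assignments, the $e_i^\pm$ are independent over $i$, bounded and centred. Their variances are $\nu_{X_i}+\varepsilon_i\nu'_{X_i}$, where

$$\nu=\tfrac12\{u(1-u)+v(1-v)\},\qquad\nu'=\tfrac12\{u(1-u)-v(1-v)\}.$$

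Summing (12) over the whole trial shows that $\bar Y_1-\bar u$ and $\bar Y_0-\bar v$ are $O_P(n^{-1/2})$. The replacement therefore changes all the $U_t^\pm$ by $O_P(\sqrt{L/n})=o_P(1)$, uniformly in $t$.

By Condition (A), the batch sums of the terms containing $\varepsilon_i$, both in (12) and in the variances, are $o_P(\sqrt L)$, with probability bounds uniform in $t$. Given the covariates and assignments, the characteristic function of $L^{-1/2}\sum e_i^\pm$ at one is thus $\exp(-E\nu_X/2)+o_P(1)$. The covariates in batch $t$ are independent of the earlier history $\mathcal F_{t-1}$. Applying the central limit theorem to the middle term of (12), we obtain

$$\max_tE\big|E[\cos U_t^\pm\mid\mathcal F_{t-1}]-e^{-\sigma_\pm^2/2}\big|\to0,\qquad\sigma_\pm^2=E\nu_X+\tfrac14\operatorname{Var}(u_X\pm v_X).$$

The variables $\cos U_t^\pm-E[\cos U_t^\pm\mid\mathcal F_{t-1}]$ are bounded martingale differences, and the number of batches tends to infinity. Hence

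$$\hat C\xrightarrow{P}\sigma_+^2-\sigma_-^2=\operatorname{Cov}(u_X,v_X).$$

The ratio defining $\hat\delta_A$ converges to $E[u_X(1-v_X)]/E[v_X(1-u_X)]$, which is $e^\delta$ by (5).

(ii) Condition on all covariates and assignments. Let $\alpha_t$ and $\alpha'_t$ be the conditional probabilities that batch $t$ is counted in $N_=$ and in $N_{\ne}$. Since the covariates are bounded, both are at least $c_0^L$ for some $c_0>0$. The logistic form gives

$$\frac{\alpha_t}{\alpha'_t}=\exp(\delta L/2+\Delta_t),\qquad\Delta_t=\sum_{i\in\text{batch }t}\varepsilon_i(\mu+\delta/2+\beta X_i).\tag{13}$$

Let $n_L=\lfloor n/L\rfloor$. Since $L=o(\log n)$, we have $n_Lc_0^L\to\infty$. By conditional independence and Chebyshev's inequality,

$$N_=\Big/\sum_t\alpha_t\xrightarrow{P}1,\qquad N_{\ne}\Big/\sum_t\alpha'_t\xrightarrow{P}1.$$

Fix $\epsilon>0$. As $\Delta_t$ is a fixed linear function of $\Lambda_{tL}-\Lambda_{(t-1)L}$, Condition (B) gives $P(|\Delta_t|>\epsilon L)\le C_ae^{-a\epsilon L}$ for every $a$. Choose $a$ with $e^{-a\epsilon}<c_0$. The number of batches with $|\Delta_t|>\epsilon L$ is then $o_P(n_Lc_0^L)$, so these batches contribute a vanishing fraction of both sums. Applying (13) to the other batches gives $|\hat\delta_B-\delta|\le2\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, the result follows. ∎
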